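\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\St}{\mathrm{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\title{How Many Independent Components Can Be Extracted at Once\\ Without Spurious Local Maxima?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the kurtosis contrasts that Independent Component Analysis uses to extract $r$ out of $n$ sources simultaneously, when $n_+$ sources have positive kurtosis and $n_-$ have negative kurtosis. These contrasts have no spurious local maxima for one output or for two sources, and the same has been expected in general. We show that this expectation is false. The sum of absolute kurtoses, which is the contrast of symmetric FastICA, has a strict spurious local maximum for twelve sources, with value below $1.2\%$ of the optimum. We also find where the failure begins. If $r<\min(n_+,n_-)$, every local maximum extracts $r$ sources exactly, for every power $p\ge1$ of the kurtosis and whatever the magnitudes of the kurtoses. Once $\min(n_+,n_-)$ exceeds a constant depending on $p$, this fails for every $r$ from $\min(n_+,n_-)$ to $n-1$. Finally, we disprove the local form of the one-bit-matching conjecture.
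\end{abstract}

\section{Introduction}
Independent Component Analysis (ICA) recovers independent sources from their linear mixtures, and it is one of the basic models of unsupervised learning. After whitening, the classical methods look for orthonormal directions along which the kurtosis is far from zero. They maximize the sum of the squared kurtoses \citep{comon94} or the sum of their absolute values \citep{moreau96}. The latter is the contrast of kurtosis-based symmetric FastICA \citep{hyvarinen99,miettinen15,wei15}. The same contrasts are used to extract only some of the sources \citep{cruces04}. Optimizing all directions together avoids the errors that accumulate under deflation.

A standard argument for the kurtosis is that it does not create false solutions, whereas entropy and likelihood criteria do for suitable source distributions \citep{vrins05,gema10}. Proofs, however, have been limited to special cases. \citet{delfosse95} show that there is no spurious local maximum when a single source is extracted. For two sources, see \citet{vrins05} and \citet{gema08}. The latter prove the statement for the sum of absolute kurtoses with two sources, and support the general case by simulations. A related question is the one-bit-matching conjecture, according to which it is enough to know the signs of the kurtoses. \citet{liu04} prove it for global maxima, and \citet{ma05} prove it for local maxima with two sources. \citet{zhai20} study the case of equal positive weights in dictionary learning. The convergence theory of Jacobi-type methods \citep{li18} yields stationary points, and does not say whether they separate the sources. \textit{In this paper, we show that simultaneous kurtosis maximization does have spurious local maxima when kurtoses of both signs are present, and we determine the number of outputs at which they first appear.}

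Let us fix the notation. The sources $s_1,\dots,s_n$ are independent, with zero mean, unit variance and kurtoses $\kappa_j=\Ex s_j^4-3\neq0$. We write $J_\pm=\{j:\pm\kappa_j>0\}$ and $n_\pm=|J_\pm|$. The whitened observation is $Us$ for an unknown orthogonal matrix $U$. Absorbing $U$ into the variable does not change the landscape, so the $r$ outputs are $Ws$, with
\[
W\in\St(r,n)=\{W\in\R^{r\times n}:WW^T=I\}.
\]
The kurtosis of output $i$ is $k_i(W)=\sum_j\kappa_jW_{ij}^4$. For $p\geq1$, the problem of interest is
\begin{equation}\label{eq:opt}
\max_W\ \Phi_p(W)=\sum_{i=1}^r|k_i(W)|^p\qquad\text{s.t.}\quad W\in\St(r,n).
\end{equation}
The FastICA contrast is $\Phi_1$, and Comon's contrast is $\Phi_2$. We call $W$ \emph{separating} if each of its rows is a signed coordinate vector. A local maximizer is \emph{spurious} if it is not separating.

Our starting point is the analysis by \citet{sanjabi19} of the quartic $\sum_j\lambda_j(u_j^Tw)^4$ on the sphere, for incoherent $u_j$ and positive weights with ratio at most $5/4$. They test the second-order condition at the largest correlations, and bound the Lagrange multiplier by the largest squared correlation. The first-order condition then controls the remaining correlations. In \eqref{eq:opt} the multiplier is a matrix and the weights have both signs, so the curvature of the objective can work against the test. We show that when there are few outputs, the optimality conditions force all terms of the wrong sign to vanish. The largest-correlation test then applies, with no restriction on the weights. The one step that needs few outputs also shows where to look for a counterexample.

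In Section~\ref{sec:geom} we prove that \eqref{eq:opt} has no spurious local maximizer if $r<\min(n_+,n_-)$. In Section~\ref{sec:spurious} we show that this threshold is sharp, and we give a spurious local maximizer of $\Phi_1$ with $r=n=12$, which answers the question left open by \citet{gema08}. To our knowledge, these are the first spurious local maxima for these contrasts in the exact noiseless model. Section~\ref{sec:ext} treats one-bit matching, finite samples and other nonlinearities. We do not decide the case $r=n$ for Comon's exponent $p=2$.

\section{Optimality Conditions for the Simultaneous Extraction Problem}
We first replace $\Phi_p$ by a polynomial. For $a\in\R^r$, let
\[
f_a(W)=\sum_i a_ik_i(W)=\sum_{i,j}a_i\kappa_jW_{ij}^4 .
\]

\begin{lemma}\label{lem:linear}
A local maximizer $W$ of \eqref{eq:opt} is a local maximizer of $f_a$ on $\St(r,n)$, where
\begin{equation}\label{eq:weights}
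a_i=|k_i(W)|^{p-1}\operatorname{sign}k_i(W),
\end{equation}
with $a_i=0$ if $k_i(W)=0$.
\end{lemma}
\begin{proof}
By convexity of $|\cdot|^p$, we have $\Phi_p(W')-\Phi_p(W)\geq p\,(f_a(W')-f_a(W))$ for all $W'$.
\end{proof}

Given $a$ and $W$, define the matrices
\[
C_{ij}=a_i\kappa_jW_{ij}^2,\qquad G_{ij}=a_i\kappa_jW_{ij}^3,\qquad S=GW^T .
\]
A matrix $\Delta$ is tangent to $\St(r,n)$ at $W$ when $\Delta W^T$ is skew-symmetric. The normal vectors are the products of a symmetric matrix with $W$. Thus any local maximizer of $f_a$ satisfies two conditions.
\begin{itemize}
\item First-order condition:
\begin{equation}\label{eq:first}
S=S^T\quad\text{and}\quad G=SW .
\end{equation}
\item Second-order condition: for every tangent $\Delta$,
\begin{equation}\label{eq:second}
Q(\Delta):=3\sum_{i,j}C_{ij}\Delta_{ij}^2-\tr(\Delta^TS\Delta)\leq0 .
\end{equation}
\end{itemize}
To see \eqref{eq:second}, take a curve through $W$ with velocity $\Delta$ and acceleration $\ddot W$. The second derivative of $f_a$ along it is $12\sum C_{ij}\Delta_{ij}^2+4\langle SW,\ddot W\rangle$. The constraint gives $\ddot WW^T+W\ddot W^T=-2\Delta\Delta^T$, so this derivative equals $4Q(\Delta)$.

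We also need a sufficient condition. Suppose that all $k_i(W)\ne0$, and that \eqref{eq:first} holds with the weights \eqref{eq:weights}. Then $\Phi_p$ is smooth near $W$, its gradient on the manifold vanishes at $W$, and its Hessian is
\begin{equation}\label{eq:hess}
4p\,Q(\Delta)+p(p-1)\sum_i|k_i|^{p-2}\,\dot k_i^2,\qquad\text{where}\quad \dot k_i=4\sum_j\kappa_jW_{ij}^3\Delta_{ij}.
\end{equation}
If in addition \eqref{eq:hess} is negative definite on the tangent space, we call $W$ a \emph{nondegenerate} local maximizer. Such a point is a strict local maximizer, and it attracts the gradient flow from an open set. It also persists under perturbations of the objective that are small in $C^2$.

\section{Geometric Analysis Below the Threshold}\label{sec:geom}
In this section we work under the following assumption.

\begin{assumption}\label{ass:room}
The number of outputs satisfies $r<\min(n_+,n_-)$.
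\end{assumption}

In the three lemmas below, $a\in\R^r$ is arbitrary and $W$ is a local maximizer of $f_a$. Let $I_\pm=\{i:\pm a_i>0\}$. Let $R_\pm$ and $\Pi_\pm$ be the coordinate projections onto $I_\pm$ in $\R^r$ and onto $J_\pm$ in $\R^n$. The assumption leaves an unused direction among the sources of each sign. Moving the outputs in these directions determines the sign of two blocks of the multiplier.

\begin{lemma}\label{lem:psd}
$R_+SR_+\succeq0$ and $R_-SR_-\succeq0$.
\end{lemma}
\begin{proof}
Since $r<n_+$, there is a unit vector $v$ supported on $J_+$ with $Wv=0$. For any $\xi$ supported on $I_+$, the matrix $\Delta=\xi v^T$ is tangent. Since $C_{ij}\geq0$ on $I_+\times J_+$, condition \eqref{eq:second} gives
\[
\xi^TS\xi\geq3\sum_{i,j}C_{ij}\xi_i^2v_j^2\geq0 .
\]
The same argument applies to $I_-\times J_-$.
\end{proof}

We know nothing about the off-diagonal blocks of $S$. They cancel in the next computation, which shows that no output in $I_+\cup I_-$ contains a source of the opposite sign.

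\begin{lemma}\label{lem:decouple}
If $a_i\kappa_j<0$, then $W_{ij}=0$. In particular, all entries of $C$ are nonnegative.
\end{lemma}
\begin{proof}
Let $M=W\Pi_-W^T$. Both $M$ and $I-M=W\Pi_+W^T$ are positive semidefinite. By \eqref{eq:first},
\[
\sum_{a_i\kappa_j<0}a_i\kappa_jW_{ij}^4
=\langle G,\,R_+W\Pi_-+R_-W\Pi_+\rangle
=\tr(SR_+M)+\tr\big(SR_-(I-M)\big).
\]
The rows of $S$ with $a_i=0$ vanish, so $S=(R_++R_-)S$. The right-hand side therefore equals
\[
\tr(R_+SR_+M)+\tr\big(R_-SR_-(I-M)\big)
+\underbrace{\tr(R_-SR_+M)-\tr(R_+SR_-M)}_{=0\text{ by transposition}}
+\underbrace{\tr(R_+SR_-)}_{=0}.
\]
This is nonnegative by Lemma~\ref{lem:psd}. Every term of the sum we started from is nonpositive, so every term is zero.
\end{proof}

We can now apply the largest-correlation test of \citet{sanjabi19}, with the entries of $C$ in place of the squared correlations.

\begin{lemma}\label{lem:gap}
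Every row of $W$ with $a_i\neq0$ is a signed coordinate vector.
\end{lemma}
\begin{proof}
Suppose not. By Lemma~\ref{lem:decouple}, some entry has $W_{ij}^2<1$ and $C_{ij}>0$. Among all entries with $W_{ij}^2<1$, choose one for which $c=C_{ij}$ is largest, and put $\beta=W_{ij}^2\in(0,1)$. Row $i$ and column $j$ have norm at most one. Hence their other entries also have squares below one, and the corresponding entries of $C$ lie in $[0,c]$. It follows that
\begin{equation}\label{eq:rho}
\rho:=\sum_{j'\neq j}C_{ij'}W_{ij'}^2+\sum_{i'\neq i}C_{i'j}W_{i'j}^2\ \in\ [0,\,2c(1-\beta)].
\end{equation}
Let $x=W^Te_i$, $v=We_j$ and $\Delta=e_ie_j^T-vx^T$. This direction is tangent, because $\Delta W^T=e_iv^T-ve_i^T$. Since $\|x\|=1$ and $Sv=Ge_j$,
\[
\tr(\Delta^TS\Delta)=S_{ii}+v^TGe_j-2W_{ij}G_{ij}=\rho .
\]
Moreover, $\Delta_{ij}=1-\beta$, and every other entry is $\Delta_{i'j'}=-W_{i'j}W_{ij'}$. Dropping the nonnegative terms outside row $i$ and column $j$, we obtain
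\[
Q(\Delta)\geq3c(1-\beta)^2+(3\beta-1)\rho .
\]
If $\beta\geq1/3$, the right-hand side is positive. If $\beta<1/3$, then by \eqref{eq:rho} it is at least $c(1-\beta)(1+3\beta)>0$. Both cases contradict \eqref{eq:second}.
\end{proof}

\begin{theorem}\label{thm:benign}
If $r<\min(n_+,n_-)$, then for every $p\geq1$, every local maximizer of \eqref{eq:opt} is separating.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:linear} and~\ref{lem:gap}, each row with $k_i\neq0$ is a signed coordinate vector. Let $J$ be the set of coordinates that these rows do not use. Suppose that some row has $k_i=0$. All such rows are supported on $J$, and $|J|\ge2$ because $r<n$. Rotating the coordinates in $J$ leaves the other rows fixed. By local maximality, $k_i$ must remain zero under all small rotations of this kind. The form $\sum_{j\in J}\kappa_jx_j^4$ then vanishes on an open cone, and hence identically. This contradicts $\kappa_j\neq0$.
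\end{proof}

\section{Spurious Local Maxima At and Above the Threshold}\label{sec:spurious}
The three lemmas used Assumption~\ref{ass:room} only to find the vector $v$ in Lemma~\ref{lem:psd}. When $r=n_+$, the block of $W$ on the positive sources is square, and $v$ need not exist. The sign of the determinant of this block can change only by passing through a point where some combination of the outputs consists entirely of negative sources. If these sources have a large kurtosis in absolute value, the passage is costly. This suggests looking for local maxima near a reflection.

\subsection{A family of stationary reflections}
Take $m+1$ sources and weights
\[
\kappa=(1,\dots,1,-K),\qquad a=(1,\dots,1,\alpha).
\]
For $0<z<1$, let $t=(1+z)/m$, $y=\sqrt{(1-z^2)/m}$, and
\begin{equation}\label{eq:W}
W_{m,z}=\begin{pmatrix}I_m-t\one\one^T&y\one\\ y\one^T&z\end{pmatrix}.
\end{equation}
This matrix is orthogonal and is not separating. With $L=my^4$, its output kurtoses are
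\begin{equation}\label{eq:k}
k_1=\dots=k_m=(1-t)^4+(m-1)t^4-Ky^4,\qquad k_{m+1}=L-Kz^4 .
\end{equation}
Define
\begin{align*}
g&=1-3t+3t^2, & E&=3(1-2t)mt^2+3t^2(1+z^2)-g+hz,\\
h&=g-mt^3, & F&=-3(1-2t)mt^2-6t^2z+gz-h,\\
& & \Theta&=3(1-2t+mt^2)+(K-\alpha)(1-3z^2)-3\alpha Kmz^2 .
\end{align*}
Let $V\subset\R^{m+1}$ be the space of vectors whose last coordinate is zero and whose coordinates sum to zero. The next lemma reduces the whole Hessian to two scalars and one $2\times2$ matrix. It is proved in Appendix~\ref{app:helper}.

\begin{lemma}\label{lem:family}
Suppose that
\begin{equation}\label{eq:crit}
h+\alpha y^2z=Kz\,(y^2-\alpha z^2).
\end{equation}
Then $W_{m,z}$ satisfies \eqref{eq:first}. Its tangent vectors $\Delta$ are in linear bijection with the tuples $(A_0,b,d,\theta)$, where $A_0$ is a skew-symmetric map of $V$, $b,d\in V$ and $\theta\in\R$. In these coordinates,
\begin{equation}\label{eq:Q}
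Q(\Delta)=-(1-3t)\|A_0\|_F^2+y^2\Theta\,\theta^2+(E-2KL)\|b\|^2+2F\langle b,d\rangle+(E+2\alpha L)\|d\|^2 .
\end{equation}
If $\alpha=0$, then also, for $i\leq m$,
\begin{equation}\label{eq:kdot}
\dot k_i=\frac{4}{\sqrt m}\big[(h+gz)\,d_i-(g+hz+KL)\,b_i\big].
\end{equation}
\end{lemma}

\subsection{Extracting some of the sources}
Setting $\alpha=0$ discards the last output. For $z=3/5$ and large $m$, the first $m$ rows of \eqref{eq:W} form a local maximizer. This gives the converse of Theorem~\ref{thm:benign}, which we prove in Appendix~\ref{app:thin}.

\begin{theorem}\label{thm:thin}
For every $p\geq1$ there is a constant $m_0(p)$ with the following property. If $m_0(p)\leq n_+\leq r\leq n-1$, then there are kurtoses, $n_+$ of them positive and $n_-$ negative, for which \eqref{eq:opt} has a nondegenerate spurious local maximizer. The same holds with the two signs exchanged.
\end{theorem}

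\begin{corollary}\label{cor:threshold}
Let $\min(n_+,n_-)\geq m_0(p)$ and $r<n$. Problem \eqref{eq:opt} is free of spurious local maximizers for all magnitudes of the kurtoses if and only if $r<\min(n_+,n_-)$.
\end{corollary}

\begin{remark}\label{rem:realize}
All our examples come from actual sources. Multiplying $\kappa$ by a nonzero constant does not change the local maximizers, so we may assume that $\kappa_j\geq-2$ for all $j$. A symmetric variable that has modulus $q^{-1/2}$ with probability $q$, and is zero otherwise, has unit variance and kurtosis $1/q-3$.
\end{remark}

\subsection{Extracting all of the sources}
In the examples of Theorem~\ref{thm:thin}, each output is close to a source when $m$ is large. With $r=n$ and $p=1$, the same family fails more severely.

\begin{theorem}\label{thm:full}
Let $r=n$, $\max(n_+,n_-)\geq11$ and $\min(n_+,n_-)\geq1$. For a nonempty open set of kurtoses with these signs, $\Phi_1$ has a nondegenerate spurious local maximizer on the orthogonal group. For $n=12$ it can be chosen so that:
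\begin{itemize}
\item its value is less than $1.2\%$ of the global maximum;
\item the source with the largest $|\kappa_j|$ accounts for less than $9\%$ of the variance of each output;
\item one output receives less than $9\%$ of its variance from each source.
\end{itemize}
\end{theorem}
\begin{proof}
Take $m=11$, $z=0.177$ and $\alpha=1$. Then, exactly,
\[
t=0.107,\qquad y^2=0.088061,\qquad z^2=0.031329,\qquad g=0.713347,\qquad h=0.699871527,
\]
and \eqref{eq:crit} holds for
\[
K=\frac{0.715458324}{0.010041564}=71.2496\ldots
\]
Substitution gives the following values, rounded in the last digit:
\begin{align*}
k_1=\dots=k_{11}&=0.0847, & k_{12}&=0.0154, & \Theta&=-7.279,\\
L&=0.08530, & E&=-0.25708, & F&=-0.88273 .
\end{align*}
All output kurtoses are positive, so $\Phi_1=f_a$ near $W_{11,z}$ with $a=(1,\dots,1)$. We have $1-3t>0$ and $\Theta<0$. Moreover, $E-2KL<-12.4$ and $E+2L<-0.086$, so
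\[
(E-2KL)(E+2L)>1.06>0.78>F^2 .
\]
Hence \eqref{eq:Q} is negative definite, and $W_{11,z}$ is a nondegenerate local maximizer. Its value is $11k_1+k_{12}<0.95$, whereas $\Phi_1(I)=11+K>82$. The squared entries of its last row and last column are $y^2$ and $z^2$, which are below $0.09$.

Lemma~\ref{lem:pad} adds further sources of either sign, and replacing $\kappa$ by $-\kappa$ exchanges the signs. By nondegeneracy, the local maximizer persists for all nearby $\kappa$.
\end{proof}

After a change of sign and scale, this example consists of eleven uniform sources and one impulsive source of kurtosis $1.2K\approx85.5$.

\begin{remark}
Theorem~\ref{thm:full} is a statement about the contrast, and so about local ascent methods such as the gradient flow. The FastICA fixed-point iteration takes long steps, and we do not claim that it converges to this point. By nondegeneracy, the theorem also holds for $\Phi_p$ when $p$ is close enough to $1$.
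\end{remark}

\section{Extension to One-Bit Matching, Finite Samples and Other Nonlinearities}\label{sec:ext}
In the formulation of \citet{liu04} and \citet{ma05}, one fixes nonzero model kurtoses $a_1,\dots,a_n$, of which exactly $n_+$ are positive, and maximizes $f_a$ over the orthogonal group. The local form of the one-bit-matching conjecture says that every local maximizer is separating. \citet{xu07} asserts this form through an argument on a polyhedral set. On the orthogonal group it is false.

\begin{corollary}\label{cor:onebit}
For every sufficiently large $n$, there are $a,\kappa\in\R^n$ with $a_i\kappa_i>0$ for all $i$, such that $f_a$ has a strict local maximizer $W$ on the orthogonal group that is not separating. In addition, $a_ik_i(W)>0$ for all $i$.
\end{corollary}

The spurious points also survive estimation from data.

\begin{corollary}\label{cor:sample}
In the examples of Theorems~\ref{thm:thin} and~\ref{thm:full}, compute the whitening matrix and the kurtoses from $N$ independent samples. Almost surely, for all large $N$, the empirical contrast has a strict local maximizer, and these maximizers converge to the spurious point.
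\end{corollary}

In practice the fourth power is often replaced by another function $\Gamma$. With $\gamma$ a standard Gaussian variable, the contrast becomes
\[
\Psi_\Gamma(W)=\sum_i\big|\Ex\,\Gamma((Ws)_i)-\Ex\,\Gamma(\gamma)\big| .
\]
Spurious solutions of such criteria are usually associated with multimodal sources. They occur for nearly Gaussian sources as well.

\begin{corollary}\label{cor:nonlin}
Let $\Gamma$ be continuous and of polynomial growth, with $\Ex[\Gamma(\gamma)(\gamma^4-6\gamma^2+3)]\neq0$. This covers $\log\cosh x$ and $-e^{-x^2/2}$. There are twelve bounded independent variables $Z_j$ of zero mean and unit variance with the following property. For every small $\varepsilon>0$, the contrast $\Psi_\Gamma$ of the sources $s_j=\sqrt{1-\varepsilon^2}\,\gamma_j+\varepsilon Z_j$ has a strict spurious local maximizer on the orthogonal group. Here the $\gamma_j$ are standard Gaussian variables, independent of each other and of $Z$.
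\end{corollary}

The three corollaries are proved in Appendix~\ref{app:ext}.

\begin{thebibliography}{99}\small
\bibitem[Comon(1994)]{comon94} P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36, 1994.

\bibitem[Cruces-Alvarez et~al.(2004)]{cruces04} S.~Cruces-Alvarez, A.~Cichocki, and S.~Amari. From blind signal extraction to blind instantaneous signal separation: criteria, algorithms, and stability. \emph{IEEE Transactions on Neural Networks}, 15, 2004.

\bibitem[Delfosse and Loubaton(1995)]{delfosse95} N.~Delfosse and P.~Loubaton. Adaptive blind separation of independent sources: a deflation approach. \emph{Signal Processing}, 45, 1995.

\bibitem[Ge and Ma(2008)]{gema08} F.~Ge and J.~Ma. Analysis of the kurtosis-sum objective function for ICA. In \emph{International Symposium on Neural Networks}, 2008.

\bibitem[Ge and Ma(2010)]{gema10} F.~Ge and J.~Ma. Spurious solution of the maximum likelihood approach to ICA. \emph{IEEE Signal Processing Letters}, 17, 2010.

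\bibitem[Hyv\"arinen(1999)]{hyvarinen99} A.~Hyv\"arinen. Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Transactions on Neural Networks}, 10, 1999.

\bibitem[Li et~al.(2018)]{li18} J.~Li, K.~Usevich, and P.~Comon. Globally convergent Jacobi-type algorithms for simultaneous orthogonal symmetric tensor diagonalization. \emph{SIAM Journal on Matrix Analysis and Applications}, 39, 2018.

\bibitem[Liu et~al.(2004)]{liu04} Z.-Y.~Liu, K.-C.~Chiu, and L.~Xu. One-bit-matching conjecture for independent component analysis. \emph{Neural Computation}, 16, 2004.

\bibitem[Ma et~al.(2005)]{ma05} J.~Ma, Z.~Liu, and L.~Xu. A further result on the ICA one-bit-matching conjecture. \emph{Neural Computation}, 17, 2005.

\bibitem[Miettinen et~al.(2015)]{miettinen15} J.~Miettinen, S.~Taskinen, K.~Nordhausen, and H.~Oja. Fourth moments and independent component analysis. \emph{Statistical Science}, 30, 2015.

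\bibitem[Moreau and Macchi(1996)]{moreau96} E.~Moreau and O.~Macchi. High-order contrasts for self-adaptive source separation. \emph{International Journal of Adaptive Control and Signal Processing}, 10, 1996.

\bibitem[Sanjabi et~al.(2019)]{sanjabi19} M.~Sanjabi, S.~Baharlouei, M.~Razaviyayn, and J.~D.~Lee. When does non-orthogonal tensor decomposition have no spurious local minima? arXiv preprint, 2019.

\bibitem[Vrins and Verleysen(2005)]{vrins05} F.~Vrins and M.~Verleysen. Information theoretic versus cumulant-based contrasts for multimodal source separation. \emph{IEEE Signal Processing Letters}, 12, 2005.

\bibitem[Wei(2015)]{wei15} T.~Wei. A convergence and asymptotic analysis of the generalized symmetric FastICA algorithm. \emph{IEEE Transactions on Signal Processing}, 63, 2015.

\bibitem[Xu(2007)]{xu07} L.~Xu. One-bit-matching theorem for ICA, convex-concave programming on polyhedral set, and distribution approximation for combinatorics. \emph{Neural Computation}, 19, 2007.

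\bibitem[Zhai et~al.(2020)]{zhai20} Y.~Zhai, Z.~Yang, Z.~Liao, J.~Wright, and Y.~Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. \emph{Journal of Machine Learning Research}, 21, 2020.
\end{thebibliography}

\appendix
\section{Helper Lemmas for Constructing Spurious Maxima}\label{app:helper}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Let $u=(1,\dots,1,0)^T/\sqrt m$, $e=e_{m+1}$ and $\sigma=\sqrt{1-z^2}$. Then $V=\{u,e\}^\perp$, $\sigma^2=my^2$ and $L=y^2\sigma^2$. The symmetric matrix $W=W_{m,z}$ is the identity on $V$, and
\[
Wu=-zu+\sigma e,\qquad We=\sigma u+ze .
\]
In particular, it is orthogonal.

\emph{First-order condition.} The upper left block of $G$ is $gI-t^3\one\one^T$. Thus $G$ acts on $V$ as multiplication by $g$, and
\[
Gu=hu+\alpha y^2\sigma e,\qquad Ge=-Ky^2\sigma u-\alpha Kz^3e .
\]
Hence $S=GW$ also acts on $V$ as multiplication by $g$, and it preserves the span of $u$ and $e$, with
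\begin{equation}\label{eq:S}
\begin{aligned}
u^TSu&=-hz-KL, &\qquad u^TSe&=\sigma(h-Ky^2z),\\
e^TSu&=-\alpha\sigma(y^2z+Kz^3), & e^TSe&=\alpha(L-Kz^4).
\end{aligned}
\end{equation}
The two off-diagonal entries agree exactly when \eqref{eq:crit} holds. The identity $G=SW$ is automatic, because $W$ is square.

\emph{Coordinates.} The tangent vectors are $\Delta=AW$ with $A$ skew-symmetric. Such a matrix is uniquely of the form
\[
A=A_0+(\xi u^T-u\xi^T)+(\zeta e^T-e\zeta^T)+\theta(ue^T-eu^T),
\]
where $A_0$ is skew-symmetric, $A_0u=A_0e=0$, and $\xi,\zeta\in V$. Make the invertible substitution $\xi=b-zd$, $\zeta=\sigma d$. Then
\begin{equation}\label{eq:Delta}
\Delta=\underbrace{A_0+(d-zb)u^T-u(b-zd)^T+\theta\sigma uu^T}_{\text{upper left block}}
+(\sigma b+\theta zu)e^T+e(\theta zu-\sigma d)^T-\theta\sigma ee^T .
\end{equation}
The four terms of the upper left block are orthogonal in the Frobenius inner product. The $i$-th diagonal entry of this block is $(1+z)(d_i-b_i)/\sqrt m+\theta\sigma/m$.

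\emph{The two terms of $Q$.} On the upper left block, $C$ equals $t^2\one\one^T+(1-2t)I$. It equals $-Ky^2$ on the last column and $\alpha y^2$ on the last row, except for the corner entry $-\alpha Kz^2$. Using $1+z=mt$, we get
\begin{align}
\sum_{i,j}C_{ij}\Delta_{ij}^2={}&(1-2t)\big(mt^2\|d-b\|^2+y^2\theta^2\big)\nonumber\\
&+t^2\big(\|A_0\|_F^2+(1+z^2)(\|b\|^2+\|d\|^2)-4z\langle b,d\rangle+\sigma^2\theta^2\big)\nonumber\\
&-KL\|b\|^2+\alpha L\|d\|^2-(K-\alpha)y^2z^2\theta^2-\alpha Kz^2\sigma^2\theta^2 .\label{eq:curv}
\end{align}
The second term is
\begin{align*}
\tr(\Delta^TS\Delta)=\tr(A^TSA)={}&g\big(\|A_0\|_F^2+\|\xi\|^2+\|\zeta\|^2\big)+(u^TSu+e^TSe)\,\theta^2\\
&+(u^TSu)\|\xi\|^2+2(u^TSe)\langle\xi,\zeta\rangle+(e^TSe)\|\zeta\|^2 .
\end{align*}
Insert \eqref{eq:S}, and use \eqref{eq:crit} in the form $hz=(K-\alpha)y^2z^2-\alpha Kz^4$. This gives
\begin{align}
\tr(\Delta^TS\Delta)={}&g\|A_0\|_F^2+(g-hz)(\|b\|^2+\|d\|^2)+2(h-gz)\langle b,d\rangle\nonumber\\
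&-KL\|b\|^2+\alpha L\|d\|^2-(K-\alpha)y^2\theta^2 .\label{eq:mult}
\end{align}
Three times \eqref{eq:curv} minus \eqref{eq:mult} is \eqref{eq:Q}.

\emph{The derivatives $\dot k_i$.} For $i\leq m$ we have $\dot k_i=4(\Delta G^T)_{ii}$. The term $A_0G^T=gA_0$ has zero diagonal. The terms of \eqref{eq:Delta} in $b$ and $d$ contribute
\[
\frac4{\sqrt m}\big[h(d_i-zb_i)-g(b_i-zd_i)-KLb_i\big],
\]
which is \eqref{eq:kdot}. The term in $\theta$ contributes the same amount for every $i\le m$. When $\alpha=0$, these amounts sum to zero, because $W$ is stationary for $k_1+\dots+k_m$. Hence they vanish.
\end{proof}

The next lemma enlarges an example by one source and one output.

\begin{lemma}\label{lem:pad}
Let $W$ be a nondegenerate local maximizer of $\Phi_p$ on $\St(r,n)$. Add a source whose kurtosis $\kappa'$ has either sign. If $|\kappa'|$ is large enough, then $\operatorname{diag}(W,1)$ is a nondegenerate local maximizer of $\Phi_p$ on $\St(r+1,n+1)$.
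\end{lemma}
\begin{proof}
With the weights \eqref{eq:weights}, each of $C$, $G$ and $S$ acquires one diagonal block equal to $|\kappa'|^p$. Thus \eqref{eq:first} still holds. The tangent vectors are
\[
\begin{pmatrix}\Delta&-W\eta\\ \eta^T&0\end{pmatrix},
\]
where $\Delta$ is tangent at $W$ and $\eta\in\R^n$. The old $\dot k_i$ are unchanged and the new one is zero. The new value of $Q$ is
\[
Q(\Delta)-\eta^TW^TSW\eta-|\kappa'|^p\|\eta\|^2 .
\]
So \eqref{eq:hess} is negative definite as soon as $|\kappa'|^p$ exceeds the operator norm of $S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:thin}}\label{app:thin}
Let $m=n_+$ and $\ell=n-r\geq1$. We first use one negative source, then split it into $\ell$ sources, and finally add the remaining ones.

\emph{One negative source.} Take $z=3/5$, $\alpha=0$ and $K=h/(zy^2)$, so that \eqref{eq:crit} holds. Let $W'$ consist of the first $m$ rows of $W_{m,z}$. Deleting the last row is a local diffeomorphism from the orthogonal group to $\St(m,m+1)$. Since $f_a$ does not depend on that row, Lemma~\ref{lem:family} describes the derivatives at $W'$. As $m\to\infty$,
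\[
t\to0,\qquad mt^2\to0,\qquad g,h\to1,\qquad K\to\infty,\qquad KL\to\frac{16}{15},\qquad E,F\to-\frac25 .
\]
The common kurtosis $k$ of the $m$ outputs tends to $1$ by \eqref{eq:k}. Since $1-3z^2<0$, we also have $\Theta\to-\infty$.

For large $m$, the weights \eqref{eq:weights} all equal $k^{p-1}>0$. Hence $W'$ is stationary for $\Phi_p$. By \eqref{eq:hess}, its Hessian divided by $4pk^{p-1}$ is
\[
Q(\Delta)+\frac{p-1}{4k}\sum_{i\leq m}\dot k_i^2 ,
\]
with $Q$ as in \eqref{eq:Q}. By \eqref{eq:kdot}, the second term is $O(p/m)(\|b\|^2+\|d\|^2)$. The coefficients of $\|A_0\|_F^2$ and $\theta^2$ in $Q$ are negative for large $m$. The three remaining coefficients converge to those of the negative definite form
\[
-\frac25\|b+d\|^2-\frac{32}{15}\|b\|^2 .
\]
Therefore $W'$ is a nondegenerate local maximizer for all $m\geq m_0(p)$.

\emph{Splitting the negative source.} We keep unit weights in the notation, since the factor $k^{p-1}$ does not affect signs. By \eqref{eq:S} and $h=Ky^2z$, the $m\times m$ multiplier $S$ of $W'$ has the eigenvalues $g>0$ and $-hz-KL=-Ky^2$. Thus $S\succeq-Ky^2I$.

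Replace the negative source by $\ell$ sources of kurtosis $-\ell K$. Replace the last column $y\one$ of $W'$ by the block $y\one v^T$, where $v=(1,\dots,1)^T/\sqrt\ell\in\R^\ell$. The rows remain orthonormal. On the new block, every entry of $C$ is $-Ky^2$, and $G=-Ky^3\one v^T$. Hence the $k_i$ and $S$ are unchanged, and \eqref{eq:first} still holds.

A tangent vector now has the form $[\Delta_1,\ \delta v^T+\Xi]$, where $[\Delta_1,\ \delta]$ is tangent at $W'$ and $\Xi v=0$. The $\dot k_i$ are those of $[\Delta_1,\ \delta]$. The value of $Q$ changes by
\[
-3Ky^2\|\Xi\|_F^2-\tr(\Xi^TS\Xi)\leq-2Ky^2\|\Xi\|_F^2 .
\]
So we have a nondegenerate spurious local maximizer on $\St(m,m+\ell)$.

\emph{The remaining sources.} There are $n_--\ell=r-m\geq0$ negative sources left. Adding them one at a time by Lemma~\ref{lem:pad} gives a nondegenerate spurious local maximizer on $\St(r,n)$. Replacing $\kappa$ by $-\kappa$ exchanges the signs. \qed

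\section{Proofs of the Extensions}\label{app:ext}

\begin{proof}[Proof of Corollary~\ref{cor:onebit}]
Fix $z=3/5$ and a large $m=n-1$, and let $K=K(\alpha)$ solve \eqref{eq:crit}. At $\alpha=0$, Appendix~\ref{app:thin} shows that \eqref{eq:Q} is negative definite and that $k_1=\dots=k_m>0$. Also $k_{m+1}=L-Kz^4<0$ for large $m$. All these quantities are continuous in $\alpha$ near zero. Hence the same conclusions hold for small $\alpha<0$. Then $a=(1,\dots,1,\alpha)$ and $\kappa=(1,\dots,1,-K)$ have matching signs, and $W_{m,z}$ is a strict local maximizer of $f_a$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
After empirical whitening, each empirical output kurtosis is a quartic polynomial in the corresponding unmixing vector. By the strong law of large numbers, its coefficients converge almost surely to the population coefficients. The population kurtoses are nonzero at the spurious point. Thus the empirical contrast converges to the population contrast in $C^2$ near that point, and the nondegenerate local maximizer persists.
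\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlin}]
Let $\kappa$ be as in the proof of Theorem~\ref{thm:full}. By Remark~\ref{rem:realize}, we can choose bounded symmetric $Z_j$ with unit variance and kurtosis $\kappa_j/100$. Let $H_l$ be the monic Hermite polynomials and $\Gamma_l=\Ex[\Gamma(\gamma)H_l(\gamma)]$. The function
\[
(\varepsilon,x)\mapsto\Ex\,\Gamma\big(\sqrt{1-\varepsilon^2}\,\gamma+\varepsilon x\big)
\]
is smooth on $(-1,1)\times\R$. By Mehler's formula, its Taylor coefficient of order $l$ at $\varepsilon=0$ is $\Gamma_lH_l(x)/l!$.

For a unit vector $w$, the variable $w^Ts$ has the law of $\sqrt{1-\varepsilon^2}\,\gamma+\varepsilon w^TZ$. The variable $w^TZ$ is bounded, symmetric and of unit variance. Hence $\Ex H_l(w^TZ)$ vanishes for $l=1,2,3$, and it equals $\sum_j\kappa_jw_j^4/100$ for $l=4$. By Taylor's theorem,
\[
\varepsilon^{-4}\big(\Ex\,\Gamma(w^Ts)-\Ex\,\Gamma(\gamma)\big)\ \longrightarrow\ \frac{\Gamma_4}{2400}\sum_j\kappa_jw_j^4
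\]
in $C^2$ on the unit sphere as $\varepsilon\to0$. All $k_i(W_{11,z})$ are nonzero, so $\varepsilon^{-4}\Psi_\Gamma$ converges in $C^2$ near $W_{11,z}$ to a positive multiple of $\Phi_1$. The nondegenerate local maximizer therefore persists.

For $\Gamma=\log\cosh$, Gaussian integration by parts gives $\Gamma_4=\operatorname{Cov}(\operatorname{sech}^2\gamma,\gamma^2)<0$. For $\Gamma(x)=-e^{-x^2/2}$, direct integration gives $\Gamma_4=-3/(4\sqrt2)$.
\end{proof}

\end{document}
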